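\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}

\title{The \textsc{AutoVC} Guarantee:\\ A Counterexample, and a Repair with Only Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of the \textsc{AutoVC} paper asserts that, under four assumptions, some autoencoder with a prescribed bottleneck has vanishing loss and converts voices with vanishing normalized KL-divergence. In this paper, we show that the theorem is false as printed: a model with two memoryless speakers meets its assumptions and defeats every converter. We then prove both conclusions, with the same bottleneck and the same loss, under the additional assumption that speech determines its content. The proof consists of one standard tail bound and one count, and it bounds the divergence on $T$ frames by $2T^{2/3}+4$. It also covers noisy speech whenever an ideal converter exists and the likelihoods are at most exponentially small.
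\end{abstract}

\section{Introduction}

A voice converter should change who is speaking and keep what is said. \citet{autovc} proposed to do this with an autoencoder, \textsc{AutoVC}, whose code is only just wide enough to reconstruct speech once the speaker is known. Their Theorem~1 states that such an autoencoder can asymptotically match the distribution of the target speaker uttering the source content. Their argument bounds the mutual information between code and speaker through a chain of entropy inequalities, and then compares the conversion with the reconstruction of an auxiliary utterance.

However, none of the assumptions of that theorem relates the speech to its content. One speaker may mumble while another speaks clearly, and no converter can restore what the first has lost. We turn this observation into a counterexample. So the statement has no proof in its printed generality, simple or otherwise. Does it have a simple proof once the missing relation is supplied?

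We show that it does. The informal discussion of \citet{autovc} treats the content as something contained in the speech. If we make this an assumption, then a two-part code suffices: write down the content, and then the position of the segment in a list of typical ways to say it. All speakers' lists have roughly the same length, so conversion amounts to reading the same position in another list. The argument needs no mutual information estimate and no auxiliary utterance.

\section{Related Works}

We know of no earlier correction or alternative proof of the theorem of \citet{autovc}. The follow-up work of \citet{speechsplit} assumes that speech is a one-to-one function of its components, which in particular makes the content recoverable. \citet{locatello} show that unsupervised disentanglement is not identifiable in general. Closer to our setting, \citet[Example~1]{wang} show that a lossless, style-independent code can fail at style transfer. That example exhibits one bad autoencoder, whereas refuting an existence theorem requires excluding all of them.

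Our tools are classical. Indexing a typical set is the textbook proof of the source coding theorem \citep{cover}. Turning one source into another by a deterministic map is studied by \citet{vembu} for uniform targets, including under normalized divergence, by \citet{altug} for general sources and channels, and by \citet{kumagai} with limited storage. Our code applies this idea to each content separately. The martingale proof of our tail bound is standard \citep{glynn}, and the use of the posterior for noisy speech comes from the comparison of experiments \citep{blackwell}.

\section{Style Transfer Autoencoder}

This section recalls the setting of \citet{autovc} and states our results. Capital letters such as $U,Z,X$ are random, and their lower-case versions are values. Logarithms, entropies and divergences are in base $2$. Constants may depend on the speech model and on the loss weight, but not on the number of frames $T$.

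\subsection{Problem Formulation}

A speaker $U\sim p_U$ and a content process $Z=Z(1:T)$ are drawn independently. The speech segment $X=X(1:T)$ is then drawn from $p_X(\cdot|U,Z)$. All speakers have the same entropy:
\begin{equation}
H(X|U=u)=h\quad\text{for all }u, \label{eq:entropy}
\end{equation}
where $h$ depends on $T$. The source $(U_1,Z_1,X_1)$ and the target $(U_2,Z_2,X_2)$ are independent copies of $(U,Z,X)$. A \emph{converter} computes an output $\hat X_{1\to2}$ from $X_1$ and $X_2$, possibly with independent randomness. It is \emph{ideal} if
\begin{equation}
p_{\hat X_{1\to2}}(\cdot|U_2=v,Z_1=z)=p_X(\cdot|v,z)\quad\text{for all }v,z. \label{eq:ideal}
\end{equation}
We measure its distance from ideal by
\[
\Delta_T(v,z)=KL\big(p_{\hat X_{1\to2}}(\cdot|U_2=v,Z_1=z)\,\big\|\,p_X(\cdot|v,z)\big).
\]
In limits, $z$ is a realization of the infinite content process, truncated to $T$ frames.

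\subsection{The Autoencoder Framework}

A speaker encoder $E_s$ is given, and we choose a content encoder $E_c$ and a decoder $D$. With $C_1=E_c(X_1)$, the conversion is $\hat X_{1\to2}=D(C_1,E_s(X_2))$. The reconstruction is $\hat X_{1\to1}=D(C_1,E_s(X_1'))$, where $X_1'$ is any segment spoken by $U_1$. The loss is
\[
L=\mathbb E\|\hat X_{1\to1}-X_1\|_2^2+\lambda\,\mathbb E\|E_c(\hat X_{1\to1})-C_1\|_1 .
\]
Besides Eq.~\eqref{eq:entropy}, the original assumptions are as follows.
\begin{enumerate}
\item If $U_1=U_2$, then $E_s(X_1)=E_s(X_2)$.
\item If $U_1\ne U_2$, then $E_s(X_1)\ne E_s(X_2)$.
\item Given the speaker, $X$ is a stationary ergodic Markov process of order $\tau$. Its frames lie in a fixed finite set of real vectors.
\item The code $C_1$ has dimension $n=\lfloor n^*+T^{2/3}\rfloor$, where $n^*\in[h,h+1]$ is the optimal coding length of $p_X(\cdot|U)$.
\end{enumerate}

\begin{claim}[Theorem 1 of \citealp{autovc}]
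Under assumptions 1--4, there are $E_c$ and $D$ for each $T$ such that $L\to0$ and $\Delta_T(v,z)/T\to0$.
\end{claim}

\subsection{When does it work?}

The claim does not specify the quantifier on $z$ or the range of a code coordinate. Our first theorem shows that it fails however these are chosen.

\begin{theorem}\label{thm:false}
There is a model satisfying Eq.~\eqref{eq:entropy} and assumptions 1--3, with a speaker $v$ of probability $1/2$, in which every sequence of converters has
\[
\liminf_{T\to\infty}\Delta_T(v,z)/T\ge 1/64\quad\text{for almost every }z.
\]
\end{theorem}

This covers autoencoders of any code dimension, including that of assumption~4. By Fatou's lemma, it also excludes convergence in probability or in mean over $z$. Some further assumption is therefore unavoidable.

\begin{theorem}\label{thm:main}
Suppose that Eq.~\eqref{eq:entropy} and assumptions 1--4 hold, and that one of the following holds for all $T$.
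\begin{itemize}
\item[5a.] The content $Z$ is a function of the speech $X$.
\item[5b.] The content takes finitely many values, an ideal converter exists, and, for a constant $a$, we have $p_X(x|u,z)\ge2^{-aT}$ whenever $p_X(x|u)p_Z(z)>0$.
\end{itemize}
Then there are deterministic $E_c$ and $D$, with $C_1\in\{0,1\}^n$, such that $L\to0$ and, for every $v$ and almost every $z$,
\[
\Delta_T(v,z)\le 2T^{2/3}+4\quad\text{for all large }T.
\]
In particular, $\Delta_T(v,z)/T\to0$.
\end{theorem}

Assumption 5a allows many renditions of each content, and asks for no stationarity or Markov property of $Z$. In assumption 5b, the ideal converter may be randomized and need not have a bottleneck. We claim only that these assumptions are sufficient.

Here is the intuition under 5a; the proof is in the appendix. By Eq.~\eqref{eq:entropy}, a typical segment has probability about $2^{-h}$, whoever speaks it. By independence, each speaker gives total probability $p_Z(z)$ to the segments with content $z$. So each speaker has about $2^hp_Z(z)$ typical ways of saying $z$. These numbers sum to $2^h$, which is why the code fits through the bottleneck. They do not depend on the speaker, which is why the code converts.

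\section{Code Architecture}

The construction uses a \emph{label} $W=g(X)$ that is independent of $U$. Under 5a, the label is simply $W=Z$. Under 5b, it is the posterior $W=p_Z(\cdot|X)$, whose independence of $U$ is Lem.~\ref{lem:posterior}. Put $\delta=T^{2/3}/2$ and take $T$ large, so that $n\ge h+\delta$. For small $T$, any encoder and decoder will do.

\subsection{The Speaker Encoder}

By assumptions 1 and 2, each possible segment belongs to exactly one speaker, and its embedding identifies that speaker. Hence there are finitely many speakers, and we may write $v$ for the embedding of speaker $v$.

\subsection{The Content Encoder}

Call a segment $x$ of speaker $u$ \emph{typical} if $|\log p_X(x|u)+h|\le\delta$. Let $A_{u,w}$ list, in any order, the typical segments of $u$ with label $w$, and put $N_w=2^hp_W(w)$. Since $W$ is independent of $U$, we have $p_X(x|u,w)=p_X(x|u)/p_W(w)$ when $g(x)=w$. Thus
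\begin{equation}
2^{-\delta}/N_w\le p_X(x|u,w)\le2^{\delta}/N_w\qquad\text{for }x\in A_{u,w}, \label{eq:flat}
\end{equation}
and so $|A_{u,w}|\le2^\delta N_w$.

The \emph{codewords} are the pairs $(w,i)$ with $i$ an integer and $1\le i\le2^\delta N_w$. There are at most $\sum_w2^\delta N_w=2^{h+\delta}\le2^n$ of them, so we identify them with distinct $n$-bit strings. The encoder sends the $i$-th entry of $A_{u,w}$ to $(w,i)$. It sends an atypical $x$ to $(g(x),1)$ if this is a codeword, and to any fixed codeword otherwise.

\subsection{The Decoder}

Given $(w,i)$ and $v$, the decoder returns the $i$-th entry of $A_{v,w}$, reading the list cyclically. If the list is empty, it returns any fixed segment of speaker $v$.

\section{Examples}

The first example proves Thm.~\ref{thm:false}. The others mark the limits of Thm.~\ref{thm:main} and are not used in its proof. For any event $F$, the log-sum inequality applied to $F$ and its complement gives
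\begin{equation}
KL(q\|p)\ge q(F)\log\frac1{p(F)}-1. \label{eq:event}
\end{equation}

\subsection{A Speaker Who Mumbles}

\begin{proof}[Proof of Thm.~\ref{thm:false}]
Let $U,Z(1),Z(2),\dots$ be independent fair bits. Obtain $B(t)$ by flipping each $Z(t)$ independently, with probability $3/8$ if $U=0$ and $1/8$ if $U=1$. Set $X(t)=2U+B(t)$. Given $U=u$, the frames are i.i.d.\ and uniform on $\{2u,2u+1\}$. So Eq.~\eqref{eq:entropy} and assumptions 1--3 hold, with $h=T$ and $E_s(X)=\lfloor X(1)/2\rfloor$.

Fix the target $U_2=1$. Let $F_z$ be the set of outputs $y$ having more than $T/4$ errors, where an error is a time $t$ with $y(t)\ne2+z(t)$. By the inequality of \citet{hoeffding}, a binomial variable with $T$ trials deviates from its mean by at least $T/8$ in a given direction with probability at most $\exp(-T/32)$. Speaker $1$ makes $\mathrm{Bin}(T,1/8)$ errors, so $p_X(F_z|1,z)\le\exp(-T/32)$.

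Now condition on $U_1=0$, on $X_1$ and $X_2$, and on the converter's randomness. The output is then fixed, while the bits $Z_1(t)$ are independent and take each value with probability at least $3/8$. The number of errors therefore stochastically dominates $\mathrm{Bin}(T,3/8)$, and
\[
\Pr(\hat X_{1\to2}\notin F_{Z_1}\mid U_1=0,U_2=1)\le\exp(-T/32).
\]
These bounds are summable, so the same probability conditioned also on $Z_1=z$ tends to $0$ for almost every $z$. Since $\Pr(U_1=0|Z_1=z)=1/2$, the converted speech lies in $F_z$ with conditional probability at least $1/2-o(1)$. Eq.~\eqref{eq:event} gives $\Delta_T(1,z)\ge(1/2-o(1))T/32-1$.
\end{proof}

The example also locates an error in the original proof. The code $C=B$, padded with zeros, has zero loss and is exactly independent of $U$. Given $z$, the law of the source code is the equal mixture of the two speakers' code laws. Thus $KL(\text{target}\,\|\,\text{mixture})\le1$, while $KL(\text{mixture}\,\|\,\text{target})$ grows linearly in $T$. The last step of \citet{autovc} passes from a divergence in the first order to one in the second. Reversing the order in the claim would not be a useful repair: the identity map, which converts nothing, has reversed divergence at most $\log(1/p_U(v))$.

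\subsection{Exceptional Contents}

``Almost every $z$'' in Thm.~\ref{thm:main} cannot become ``every $z$''. Let $U$ and all $Z(t),R(t)$ be independent fair bits, and set $X(t)=(U,Z(t),R(t)\mathbf 1[Z(t)=U])$. Assumptions 1--3 and 5a hold, with $h=3T/2$. For the all-zero content, speaker $1$ has one rendition and speaker $0$ has $2^T$ equally likely ones. A deterministic autoencoder converting to speaker $0$ thus gives some output probability at least $1/2$. By Eq.~\eqref{eq:event}, $\Delta_T(0,z)\ge T/2-1$.

\subsection{Zero Likelihoods}

The likelihood bound in 5b cannot be dropped. Take one speaker, with i.i.d.\ Bernoulli$(1/20)$ frames. Define the joint law by letting $Z$ be $X$ with each frame erased independently with probability $1/2$. The identity is an ideal converter. Since $h<0.29T$, a deterministic $n$-bit autoencoder $G$ has at most $2^{T/3}$ outputs for large $T$.

Fill the erasures of $Z$ with fair bits to obtain $X'$, a possible rendition of $Z$. If the divergence at $Z$ is finite, then $G(X')$ differs from $X'$ only at erased times. Each value of $X'$ has probability at most $(3/4)^T$, so $X'$ is within Hamming distance $k$ of an output of $G$ with probability at most $2^{T/3}(T+1)^k(3/4)^T$. Given $X'$, times are erased independently, each with probability at most $10/11$. The divergence is therefore finite with probability at most
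\[
2^{T/3}(T+1)^k(3/4)^T+(10/11)^k,
\]
which tends to $0$ for $k=\lfloor\sqrt T\rfloor$.

\subsection{Other Minimizers}

Like the original claim, Thm.~\ref{thm:main} is an existence statement. It does not extend to all minimizers of $L$, as a binary version of the example of \citet{wang} shows. For independent fair bits $U$ and $Z(t)$, let $X(t)=2U+Z(t)$. Encode by $C(t)=Z(t)\oplus U$, padded with zeros, and decode by $2v+(C(t)\oplus v)$. The loss is zero, yet conversion to the other speaker flips every content bit.

\section{Conclusion}

The \textsc{AutoVC} guarantee needs an assumption that ties speech to content. When speech determines its content, the guarantee follows from one fact: speakers of equal entropy have nearly equally many typical ways of saying the same thing. The same count handles noisy speech under 5b, with the posterior of the content in place of the content.

\begin{thebibliography}{99}

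\bibitem[Altu\u{g} and Wagner(2009)]{altug}
Y.~Altu\u{g} and A.~B. Wagner. Source and channel simulation using arbitrary randomness. arXiv:0908.2141, 2009.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem[Blackwell(1953)]{blackwell}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem[Glynn and Ormoneit(2002)]{glynn}
P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56:143--146, 2002.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

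\bibitem[Kumagai and Hayashi(2014)]{kumagai}
W.~Kumagai and M.~Hayashi. Random number conversion and LOCC conversion via restricted storage. arXiv:1401.3781, 2014.

\bibitem[Locatello et~al.(2019)]{locatello}
F.~Locatello et~al. Challenging common assumptions in the unsupervised learning of disentangled representations. In \emph{ICML}, 2019.

\bibitem[Qian et~al.(2019)]{autovc}
K.~Qian, Y.~Zhang, S.~Chang, X.~Yang, and M.~Hasegawa-Johnson. \textsc{AutoVC}: Zero-shot voice style transfer with only autoencoder loss. In \emph{ICML}, 2019. arXiv:1905.05879.

\bibitem[Qian et~al.(2020)]{speechsplit}
K.~Qian, Y.~Zhang, S.~Chang, D.~Cox, and M.~Hasegawa-Johnson. Unsupervised speech decomposition via triple information bottleneck. In \emph{ICML}, 2020. arXiv:2004.11284.

\bibitem[Vembu and Verd\'u(1995)]{vembu}
S.~Vembu and S.~Verd\'u. Generating random bits from an arbitrary source: Fundamental limits. \emph{IEEE Trans. Inform. Theory}, 41:1322--1332, 1995.

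\bibitem[Wang et~al.(2025)]{wang}
L.~Wang et~al. Can diffusion models disentangle? A theoretical perspective. In \emph{NeurIPS}, 2025. arXiv:2504.00220.

\end{thebibliography}

\section*{Appendix: Proving Thm.~\ref{thm:main}}

Two elementary lemmas come first. The only probabilistic inequality we cite is that of \citet{azuma}: a sum of at most $T$ martingale differences, each bounded by $M$ in absolute value, has absolute value at least $r>0$ with probability at most $2\exp(-r^2/(2TM^2))$.

\begin{lemma}\label{lem:tail}
Let $\varepsilon_T=\sum_u\Pr(X\text{ is atypical}\mid U=u)$. Then $\varepsilon_T=O(\exp(-cT^{1/3}))$ for some $c>0$.
\end{lemma}

\begin{proof}
Condition on $U=u$. By assumption 3, the blocks $V_t=X(t-\tau:t)$ form a stationary irreducible chain on their finitely many possible values. Let $Q$ be its transition matrix. The Markov property gives $-\log p_X(X|u)=\sum_{t=\tau+1}^Tf(V_t)+O(1)$, where $f$ is the negative log-probability of the last frame of a block given the others. The left side has mean $h$.

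The kernel of $I-Q$ consists of the constants, so its range is the space of functions of stationary mean zero. Write $f-\mathbb Ef=\phi-Q\phi$. Then
\[
-\log p_X(X|u)-h=\sum_{t=\tau+2}^T\big[\phi(V_t)-Q\phi(V_{t-1})\big]+O(1).
\]
The summands are bounded martingale differences. Apply Azuma's inequality with $r=\delta-O(1)$, and sum over the finitely many speakers.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $p,q$ be distributions on a finite set with $q\le Kp+s$, where $K\ge1$ and $s\ge0$ has total mass at most $\eta$. If $p\ge2^{-b}$ on the support of $q$, then $KL(q\|p)\le\log(2K)+2\eta b$.
\end{lemma}

\begin{proof}
The points with $q\le2Kp$ contribute at most $\log(2K)$. At the other points, $q\le2s$ and $\log(q/p)\le b$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main} under 5a]
A typical segment is reconstructed exactly, so it contributes to neither term of the loss. Any other segment costs $O(T)+\lambda n=O(T)$. Hence $L=O(T\varepsilon_T)\to0$.

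For the conversion, fix $v$ and let $Y=D(E_c(X_1),v)$. Put
\[
\eta_T(w)=\sum_u\Pr(X\text{ is atypical}\mid U=u,W=w).
\]
Since $W$ is independent of $U$, we have $\mathbb E\,\eta_T(W)=\varepsilon_T$.

Suppose $\eta_T(w)\le1/2$. Then $A_{v,w}$ has mass at least $1/2$ under $p_X(\cdot|v,w)$, so by Eq.~\eqref{eq:flat} it has at least $2^{-\delta-1}N_w$ entries. The decoder cycles through this list with at most $2^\delta N_w$ codewords, so each entry $y$ is decoded from at most $2^{2\delta+1}+1\le2^{2\delta+2}$ of them. For a given source speaker, each codeword encodes at most one typical segment. By Eq.~\eqref{eq:flat}, the probability of that segment given its speaker and $w$ is at most $2^{2\delta}p_X(y|v,w)$. Averaging over the source speaker, we get
\begin{equation}
\Pr(X_1\text{ is typical},\,Y=y\mid g(X_1)=w)\le K\,p_X(y|v,w),\qquad K=2^{4\delta+2}. \label{eq:count}
\end{equation}
Moreover, $(w,1)$ is a codeword because $A_{v,w}$ is nonempty. So every segment with label $w$, typical or not, is converted into $A_{v,w}$. In particular, Eq.~\eqref{eq:count} holds for all $y$.

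Now use $W=Z$. On $A_{v,z}$ we have $p_X(\cdot|v,z)\ge2^{-h-\delta}$. Apply Lem.~\ref{lem:kl}, with $s$ the contribution of the atypical source segments. Whenever $\eta_T(z)\le1/2$, it gives
\[
\Delta_T(v,z)\le4\delta+3+2\eta_T(z)(h+\delta).
\]
By Lem.~\ref{lem:tail}, $\mathbb E\sum_TT\eta_T(Z)=\sum_TT\varepsilon_T<\infty$, so $T\eta_T(Z)\to0$ almost surely. Since $h+\delta=O(T)$ and $4\delta=2T^{2/3}$, the bound follows.
\end{proof}

Noisy speech needs one more lemma, which supplies the label.

\begin{lemma}\label{lem:posterior}
Under 5b, let $g(x)$ be the probability vector $p_Z(\cdot|x)$. Then $W=g(X)$ is independent of $U$, and
\begin{equation}
p_X(\cdot|u,z)=\sum_wp_W(w|z)\,p_X(\cdot|u,w). \label{eq:mix}
\end{equation}
\end{lemma}

\begin{proof}
Since $X$ determines $U$, we have $p_Z(\cdot|X,U)=g(X)$. Let $Y_v$ be the output of the ideal converter for target $v$. By Eq.~\eqref{eq:ideal}, $(Z_1,Y_v)$ has the law of $(Z,X)$ given $U=v$, so the posterior of $Z_1$ given $Y_v$ is $g(Y_v)$. This posterior also equals $\mathbb E[g(X_1)|Y_v]$, because $Y_v$ and $Z_1$ are independent given $X_1$. Therefore
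\[
\mathbb E\|g(X_1)-g(Y_v)\|_2^2=\mathbb E\|W\|_2^2-\mathbb E\big[\|W\|_2^2\,\big|\,U=v\big].
\]
The right side averages to zero over $v\sim p_U$. So $g(X_1)=g(Y_v)$ almost surely for each $v$, and the law of $W$ equals its law given $U=v$.

For Eq.~\eqref{eq:mix}, take $x$ with $g(x)=w$. Bayes' rule gives $p_X(x|u,z)=p_X(x|u)\,w(z)/p_Z(z)$ and $p_W(w|z)=p_W(w)\,w(z)/p_Z(z)$. Now substitute $p_X(x|u)=p_W(w)\,p_X(x|u,w)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main} under 5b]
The loss bound and Eq.~\eqref{eq:count} used only that $W$ is a function of $X$ independent of $U$, so they still hold. For every $w$, the law of $Y$ given $g(X_1)=w$ is thus at most $Kp_X(\cdot|v,w)$ plus a nonnegative remainder of mass at most $2\eta_T(w)$. (This is trivial when $\eta_T(w)>1/2$.)

Average over $w$ with weights $p_W(w|z)$. By Eq.~\eqref{eq:mix}, the law of $Y$ given $Z_1=z$ is at most $Kp_X(\cdot|v,z)$ plus a remainder of mass at most $2\bar\eta_T(z)$, where $\bar\eta_T(z)=\mathbb E[\eta_T(W)|Z=z]$. Every output is a segment of speaker $v$, so Lem.~\ref{lem:kl} applies with $b=aT$:
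\[
\Delta_T(v,z)\le4\delta+3+4aT\bar\eta_T(z).
\]
Since $\mathbb E\,\bar\eta_T(Z)=\varepsilon_T$, the last term tends to $0$ almost surely, as before.
\end{proof}

\end{document}
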